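# How Long Can Society Be Wrong?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Camargo's model of learning in society, a continuum of Bayesian players face the same multi-armed bandit with independent arms, and each period every player observes the actions of $N$ random others. Behavior is known to converge. We show that the time this takes has no elementary bound. For every $N$, every discount factor, and every $K\ge3$, we construct an economy with $K$ arms, five priors, a bounded number of types per arm, and parameters with $O(K)$ digits. In one of its states, in every equilibrium, society converges to the best arm, but 99% of the players first choose the same inferior arm for a tower of $K-2$ exponentials of periods. We also show that, for every $d$, there is a fixed economy in which social learning is complete for all $N$ and the delay grows like $N^d/\log N$. Both constructions use heterogeneous priors and outcomes that rule out some types.

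JEL Classification: C73, D82, D83.

Key words: Multi-Armed Bandit, Social Learning, Speed of Convergence.

## 1 Introduction

A decision maker who experiments alone may never find the best alternative (Rothschild (1974)). Camargo (2009) shows that watching others can remove this problem. He considers a continuum of anonymous, infinitely lived players who face the same bandit and who see, in each period, the action of a random member of the population. In every equilibrium and every state, the fraction of players choosing some one arm tends to one. This arm is the best one if priors satisfy a heterogeneity condition, called (H).

These results concern the limit. In his Section 8, Camargo asks how long convergence takes, whether or not the limit is always correct, and how the answer depends on the number $N$ of actions observed per period. He notes that extreme priors can postpone convergence, but for a fixed bandit his example needs prior probabilities that are exponentially small in the delay. He leaves the effect of $N$ open.

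Our main result is that the conformity theorem cannot be given an elementary rate. No tower of exponentials of fixed height, applied to the number of digits needed to describe the economy, bounds the date at which the limit arm wins a majority. This holds for each $N$, including $N=1$, and each discount factor. In the state we exhibit, almost everybody agrees on an inferior arm from the first period on. An isolated player would never try the best arm. Society does adopt it, but only after a number of periods that is a tower of exponentials whose height grows linearly with the number of arms.

Our second result is that more observation can slow learning without limit. For each $d$ there is one economy in which, for every $N$, society finds the best arm in all states, and in which this takes about $N^d/\log_2N$ periods in some state. Free riding plays no role in either result, since both hold for myopic players too.

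Most work on the speed of social learning studies asymptotic rates. Harel et al. (2021), Huang et al. (2024), and Brandl (2025) bound the exponential rate at which long-lived agents with exogenous signals stop making mistakes. Hann-Caruthers et al. (2018) show that, with sequential choices and unbounded signals, the time of the last mistake can have infinite mean. Our delay is of a different kind: it is deterministic, it occurs in a finitely described economy, and convergence after it is doubly exponential. With a common prior and an exchange of expectations, by contrast, approximate agreement is fast (Aaronson (2005)). We know of no earlier non-elementary lower bound on the time that equilibrium social learning takes. That more observation can hurt is known from Bala and Goyal (1998) and Zollman (2007), whose agents are not fully Bayesian about the choices of others, and from Frick and Ishii (2024), where the cause is strategic waiting.

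We borrow several ingredients. Camargo's Example 3 contains both a good arm that is dropped after one ambiguous outcome and an action whose observation is conclusive. Doubly exponential decay of dissent appears in Kanoria and Tamuz (2011). That an uneventful history can end in a sudden change of behavior is familiar from Geanakoplos and Polemarchakis (1982) and Caplin and Leahy (1994). Our chain of hypothetical worlds recalls Rubinstein (1989). What is new is a device that makes each link of such a chain exponentiate the delay.

Section 2 presents the example on sample size. Section 3 contains the model and the main theorem. We build the economy in Section 4, describe its equilibria in Section 5, and compute the delay in Section 6. Section 7 discusses the scope of the results and Section 8 concludes. Appendices A and B contain the remaining proofs.

## 2 Example

Write $\rho=N+1$. Suppose a mass $x$ of players behave differently from the rest, and each of them conforms as soon as he samples an outsider. One period later their mass is $x^\rho$. Dissent thus vanishes doubly exponentially, whereas a discovery spreads only by a factor of about $\rho$ per period. A discovery made by the last dissenters therefore takes very long to surface.

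To use this, let half of the population start with an arm $a_0$, which turns out to be good. The other half work through $a_1,\dots,a_n$ and stop when they learn that some arm is good. Suppose only $a_0$ and $a_n$ are good, and $a_n$ is better. Observing $a_0$ after period 1 reveals that it is good. So only a mass $2^{-\rho^{n-2}}$ of players reach $a_n$, and everyone else must learn about it from them.

Social learning is *complete* if, in every state, the mass of players choosing the best arm tends to one.

**Theorem 1.** *Fix a discount factor $\delta\in[0,1)$ and an integer $d\ge1$. There is an economy with $d+4$ arms, at most two types per arm, and two priors, with the following property. For every $N\ge1$ and every equilibrium, social learning is complete, and in some state the mass of players choosing the best arm in period $t\ge d+3$ is*
$$1-\bigl(1-2^{-\rho^d}\bigr)^{\rho^{\,t-d-3}}.$$
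*This mass reaches one half at date $\rho^d/\log_2\rho+d+O(1)$.*

The proof is in Appendix A. The example turns an experiment at date $n$ into a public event at a date exponential in $n$. The main construction iterates this step, by making the *absence* of the public event the reason for the next experiment.

## 3 The Model

We use the model of Camargo (2009) with sample size $N\ge1$. There is a unit mass of players with discount factor $\delta\in[0,1)$, and there are arms $a_1,\dots,a_K$. Arm $a_j$ has a type $\theta_j$ in a finite set, and the state is $\theta=(\theta_1,\dots,\theta_K)$. Each player has a full-support prior under which the types are independent.

In each period $t\ge1$ a player chooses an arm and privately observes an outcome from a finite set. The distribution of the outcome depends only on the arm and its type. He then observes $N$ independent draws from $m_t(\cdot,\theta)$, the distribution of current choices in the population. In an equilibrium almost every player's strategy is optimal given $m=\{m_t\}$, and the strategies generate $m$. We ignore null sets of players. With finitely many priors an equilibrium exists.¹

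We write payoffs as non-negative *losses*, which depend on the arm and the outcome. The loss of a type is the expected loss of its outcome. The loss of an arm at a history is its posterior expected loss in the current period. Our economies satisfy Camargo's assumptions A1–A3: different arm–type pairs have different losses, and each arm is best in some state.

The following variant of his Lemma 1 is the only property of optimal play that we use.

**Lemma 1.** *Suppose that at a history of positive probability the loss of $a$ is less than $1-\delta$ times the loss of $a'$. Then an optimal strategy does not choose $a'$ there.*

**Proof:** Choosing $a'$ costs at least its current loss. Choosing $a$ forever costs its current loss divided by $1-\delta$. □

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=\rho^{\mathrm{tow}(h)}$.

**Theorem 2.** *Fix $N\ge1$ and $\delta\in[0,1)$. There is a constant $C=C(N,\delta)$ such that, for every $K\ge3$, there are an economy with $K$ arms and a state $\theta^*$ in which $a_3$ is best, with the following properties.*

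*(i) There are five priors, and each arm has at most $C$ types and $C$ outcomes. All losses, outcome probabilities, prior marginals, and population shares are rationals with at most $CK$ digits.*

*(ii) In every equilibrium, $m_t(a_3,\theta^*)\to1$.*

*(iii) In every equilibrium, for all $t\le\tau=\mathrm{tow}(K-2)$,*
$$m_t(a_1,\theta^*)\ge0.99\qquad\text{and}\qquad m_t(a_3,\theta^*)\le100^{-\tau}.$$

---
¹ For $N=1$ this is Theorem 3 in Camargo (2009). For any $N$, consider pairs consisting of a sequence $m$ and one mixed strategy per prior. Map each pair to the choice frequencies generated when samples are drawn from $m$, together with the best responses to $m$. Frequencies and payoffs are continuous in the product and weak topologies, so the Fan–Glicksberg theorem gives a fixed point.

## 4 The Economy

Let $c$ be a large integer, depending only on $N$ and $\delta$, and let $M=\lceil e^{\rho^c/6}\rceil$. Let $\beta$ be the least integer with $\rho^{-\beta}\le M^{-30}$, and set
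$$\mu=\rho^{-\beta},\qquad r=\mu^{-2},\qquad q_j=M^{10j},\qquad \Lambda=M^{10K+30}.$$
We write $X\lesssim Y$ if $X\le C'Y$ for a constant $C'$ that depends only on $N$. We write $X\asymp Y$ if also $Y\lesssim X$.

**1. Arms.** The outcomes are $y_D,y_P,y_L$ and $r$ *letters* $\sigma_1,\dots,\sigma_r$. On arm $a_j$, the outcomes $y_D$, $y_P$, $y_L$, and $\sigma_i$ have losses $\Lambda+j$, $q_j$, $2M^2q_j$, and $\frac{2i}{r+1}M^{-21}q_j$, respectively. The types are as follows.

| Type | Outcome | Loss of the type |
|---|---|---|
| $D$ (dead) | $y_D$ | $\Lambda+j$ |
| $P$ (plain) | $y_P$ | $q_j$ |
| $L_i$, $1\le i\le r$ (lemons) | $\sigma_i$ or $y_L$, equally likely | between $M^2q_j$ and $2M^2q_j$ |
| $B$ (brilliant) | a uniformly random letter | $M^{-21}q_j$ |

Arm $a_1$ has only the types $D$ and $P$. We call $B$ and the lemons the *lettered* types. Two different letters from an arm prove that it is brilliant. A brilliant $a_{k+2}$ has loss $M^{-1}q_k$, so it beats a plain $a_k$. Every type of a later arm has loss at least $M^9q_k$.

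**2. Players.** There are four small groups of mass $\mu$, labeled by the residues modulo 4, and a large group of mass $1-4\mu$. For $2\le j\le K-1$, let $G_j$ be the small group labeled $j$ modulo 4. Let $G_K$ be the large group, and let $G_j$ be empty for other $j$. Any four consecutive sets $G_j$ are disjoint.

A player's prior on $\theta_j$ is proportional to the following weights. The lemons share their weight equally.

| Player | $P$ | Lemons | $B$ | $D$ |
|---|---|---|---|---|
| in $G_{j-1}$ | $1$ | $M^{-13}$ | $1$ | $1/\Lambda$ |
| in $G_j$ | $1$ | $M^{-2}$ | $M^{-2}$ | $q_j/\Lambda$ |
| in $G_{j+1}$ | $1$ | $1$ | $M^{-11}$ | $Mq_{j+1}/\Lambda$ |
| any other | $M^{-11}$ | $M^{-11}$ | $1$ | $q_j/\Lambda$ |

For $a_1$, the weight of $P$ is 1 and the weight of $D$ is as in the table. Part (i) of Theorem 2 and assumptions A1–A3 are immediate. Notice also that
$$\text{the prior loss of $a_j$ is}\ \asymp Mq_{j+1}\ \text{in $G_{j+1}$, and}\ \asymp q_j\ \text{outside $G_{j+1}$.}\tag{1}$$

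## 5 Equilibrium Behavior

Let $W_k$ be the set of states in which $a_k$ is the first arm that is not dead. Let
$$R_j=\{\theta\in W_j:\theta_j=P\},\qquad V_j=\{\theta\in W_{j-1}:\theta_j=P\},$$
with $V_1$ empty. Define dates by $T_{K-1}=K+1$, $T_1=\infty$, and
$$T_k=T_{k+1}+3+c+\beta\rho^{\,T_{k+1}-k}\qquad(2\le k\le K-2).\tag{2}$$

A member of $G_j$ who has found $a_j$ plain is a *$j$-holdout* in period $t\ge j$ if he has not observed $a_{j-1}$ in periods $j,\dots,t-1$. He is *undisturbed* if, in addition, he has observed only $a_j$ in periods $j+1,\dots,t-1$.

The idea is the following. By (1), players try the arms in order, except that $G_{k+1}$ tries $a_{k+1}$ before $a_k$. In $V_{k+1}$ this leaves a shrinking set of holdouts on $a_{k+1}$. They see only one another, and they come to believe that $a_k$ is dead and the state is in $R_{k+1}$.

Suppose that undisturbed members of $G_{k+1}$ try $a_{k+2}$ at date $T_{k+1}$ in $R_{k+1}$. Then the holdouts in $V_{k+1}$ do so too. If $a_{k+2}$ is brilliant, their discovery spreads and becomes plainly visible at date $T_k$.

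Now consider an undisturbed member of $G_k$. He is confident that $a_{k+2}$ is brilliant, and he is unsure whether $a_{k+1}$ is plain or brilliant. If nothing has happened by date $T_k$, he infers that there were no holdouts on $a_{k+1}$. Then $a_{k+1}$ is not plain, and he tries it. This is our supposition again, with $k$ in place of $k+1$.

The next result makes this precise. It describes play only in the states and periods that we need.

**Proposition 1.** *If $c$ is large enough, every equilibrium has the following properties.*

*(E1) Let $t\le K-1$ and let $a_1,\dots,a_{t-1}$ be dead. In period $t$, group $G_{t+1}$ chooses $a_{t+1}$, and players outside $G_t\cup G_{t+1}$ choose $a_t$. Next, let $2\le t\le K$ and let $a_1,\dots,a_{t-2}$ be dead. In period $t$, group $G_t$ chooses $a_t$ if $\theta_t=P$ and $a_{t-1}$ otherwise.*

*(E2) Let $\theta\in W_k$, $k\le K-1$, and $k<t<T_k$. If $k\le K-2$ and $\theta_{k+1}=P$, suppose also that $t<T_{k+1}$. In period $t$, the $(k+1)$-holdouts choose $a_{k+1}$ and all other players choose $a_k$.*

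*For the remaining parts, let $k\le K-2$, $T=T_{k+1}\le t<T_k$, and $\theta\in V_{k+1}\cup R_{k+1}$. "Holdout" means $(k+1)$-holdout. A player is informed if his history is impossible unless $\theta_{k+2}=B$.*

*(E3) If $\theta\in V_{k+1}$ or $\theta_{k+2}$ is lettered, the holdouts choose $a_{k+2}$ in period $T$. If $\theta_{k+2}$ is lettered and $t>T$, an uninformed holdout chooses $a_{k+1}$, except that he chooses $a_{k+2}$ in period $T+1$ if he drew a letter in period $T$.*

*(E4) If $\theta\in V_{k+1}$ and $\theta_{k+2}$ is lettered, every uninformed player who is not a holdout chooses $a_k$.*

*(E5) If $\theta\in R_{k+1}$, a player outside $G_{k+1}$ whose history is possible when $a_{k+2}$ is a lemon chooses $a_{k+1}$.*

*(E6) Let $\theta_{k+2}=B$. An informed player chooses $a_{k+2}$ if $\theta_k=P$, and also if $\theta_k=D$ and he is in $G_{k+1}$. If $\theta_k$ is lettered, he chooses $a_k$ or $a_{k+2}$.*

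*(E7) If $\theta\in V_{k+1}$, $\theta_{k+2}\in\{P,D\}$, and $t>T$, nobody chooses $a_{k+2}$.*

The proof, in Appendix B, is by induction on $t$. It uses the aggregate behavior that these rules imply. For $k\le K-2$ and $T=T_{k+1}$, define
$$\lambda_s=\mu^{\rho^{\,s-k-1}},\qquad \varepsilon=(1-1/r)\lambda_{T+1},\qquad S_t=\prod_{s=k+1}^{t-1}m_s(a_k,\theta)^N,$$
and, for $s\ge T+2$,
$$g_s=1-(1-\varepsilon)^{\rho^{\,s-T-2}},\qquad u_s=(\lambda_{T+2}/r)^{\rho^{\,s-T-2}}\le\lambda_s.$$
Thus $S_t$ is the probability of observing only $a_k$ in periods $k+1,\dots,t-1$. We omit $\theta$ from $m_s$ when the state is clear.

**Lemma 2.** *Suppose (E1)–(E7) hold before period $t$. Then the following hold for $s<t$, with $s<T_k$ in (b) and (c).*

*(a) Let $\theta\in R_j$ with $2\le j\le K-1$. Nobody chooses $a_{j-1}$ when $j\le s<T_j$. If $\theta_{j+1}$ is lettered, this extends to $s<T_{j-1}$.*

*(b) Let $\theta\in V_{k+1}\cup R_{k+1}$ and $s\ge k+2$. Suppose that $a_{k+2}$ is a lemon, or that it is brilliant and $s\le T+1$. Put $\nu_s=\lambda_s$ in $V_{k+1}$ and $\nu_s=\mu$ in $R_{k+1}$. The mass on $a_k$ is $1-\lambda_s$ in $V_{k+1}$ and zero in $R_{k+1}$. The mass on $a_{k+2}$ is $\nu_T$ in period $T$. In period $T+1$ it is $\nu_{T+1}$ under $B$ and $\nu_{T+1}/2$ under a lemon. In the other periods it is zero. All remaining players choose $a_{k+1}$.*

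*(c) Let $\theta_{k+2}=B$ and $s\ge T+2$. In $V_{k+1}$, only $a_k,a_{k+1},a_{k+2}$ are chosen, $m_s(a_{k+1})=u_s$, and $m_s(a_{k+2})\le g_s$. Moreover, $m_s(a_{k+2})=g_s$ if $\theta_k=P$, and $m_s(a_{k+2})\le2\mu^2$ if $\theta_k=B$. In $R_{k+1}$, $m_s(a_{k+1})\ge u_s$ and $m_s(a_{k+2})\ge\mu/2$.*

*(d) Let $2\le k\le K-2$, $\theta\in V_{k+1}$, and $\theta_{k+2}=B$. Then $S_t\gtrsim M^{-7}$ if $t<T_k$, and $S_t\lesssim M^{-11}$ if $t=T_k$ and $\theta_k=P$.*

**Proof:** (a) Period $j$ is covered by (E1). Later, a player outside $G_j$ knows that $a_{j-1}$ is dead and avoids it by Lemma 1. A member of $G_j$ has, inductively, not observed $a_{j-1}$ since period $j$. Either he knows that it is dead, or his history is that of a holdout in $V_j$, and then he chooses $a_j$ before $T_j$ by (E2). The extension follows from (E3) and (E6).

(b) In $V_{k+1}$, the holdouts are exactly the players who do not choose $a_k$. Their mass is $\mu$ in period $k+1$ and is raised to the power $\rho$ each period. In $R_{k+1}$, all of $G_{k+1}$ remain holdouts by (a). Now apply (E2)–(E5), noting that a history of at most $T$ periods that is possible under $B$ is possible under some lemon.

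(c) In $V_{k+1}$, a player is informed exactly when he has drawn two different letters from $a_{k+2}$ or has observed $a_{k+2}$ after period $T+1$. Without these events, his history is possible under a lemon by (b). To see that such an observation is conclusive, suppose first that he was a holdout in period $T$. Then he knows that $\theta_{k+2}$ is lettered, and (b) applies. Otherwise he knows that $\theta\in W_k\cup V_k$, by (E1) and (a). There, by (E2), (E7), and (b), the observation requires $\theta\in V_{k+1}$ and $\theta_{k+2}=B$.

So the informed have mass $\varepsilon$ in period $T+2$, and from then on only they choose $a_{k+2}$. If all of them do, as when $\theta_k=P$, the uninformed mass is raised to the power $\rho$ each period. Otherwise it falls more slowly. This gives the claims about $g_s$. The players on $a_{k+1}$ are the uninformed holdouts. They have mass $\lambda_{T+2}/r$ in period $T+2$, and they keep their status only by sampling one another. This gives $u_s$.

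Let $\theta_k=B$. All players but a mass $\lambda_{k+2}\le\mu^2$ choose $a_k$ in periods $k+2$ and $k+3\le T$. So all but a mass $\mu^2+1/r=2\mu^2$ know that $\theta_k=B$, and these avoid $a_{k+2}$ by Lemma 1.

In $R_{k+1}$, a mass $(1-1/r)\mu$ of $G_{k+1}$ draw two different letters and stay on $a_{k+2}$. The remaining mass $\mu/r\ge u_{T+2}$ choose $a_{k+1}$ for as long as they observe only $a_{k+1}$. This gives the last two bounds.

(d) We have $m_s(a_k)=1-\lambda_s$ for $k<s\le T+1$. For later $s$ we have $m_s(a_k)\ge1-g_s-\lambda_s$, and also $m_s(a_k)\le1-g_s$ if $\theta_k=P$. Since
$$\frac{\lambda_s}{1-g_s}=\Bigl(\frac{\lambda_{T+2}}{1-\varepsilon}\Bigr)^{\rho^{\,s-T-2}}\le2^{-\rho^{\,s-T-2}},$$
the terms $\lambda_s$ change $S_t$ by a bounded factor. Moreover, $\prod_{s=T+2}^{t-1}(1-g_s)^N=(1-g_t)/(1-\varepsilon)$. By (2),
$$\varepsilon\rho^{\,T_k-T-3}=(1-1/r)\rho^c.$$
So for large $c$, the number $-\ln(1-g_{T_k-1})$ lies between $5.5\ln M$ and $7\ln M$. Hence $1-g_{T_k-1}\ge M^{-7}$ and $1-g_{T_k}=(1-g_{T_k-1})^\rho\le M^{-11}$. □

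## 6 The Delay

**Proof of Theorem 2:** Let $\theta^*=(P,P,B,D,\dots,D)\in V_2$. The best arm is $a_3$, with loss $M^9<q_1$. Apply Proposition 1 and Lemma 2 with $k=1$ and $T=T_2$. Since $T_1=\infty$, they describe all periods. The mass on $a_3$ is zero before $T$. It is $\lambda_T$ and $\lambda_{T+1}$ in periods $T$ and $T+1$, and $g_t$ from then on. As $g_t\to1$, part (ii) follows.

Let $n_k=T_k-k$. Then $n_{K-1}=2$, and (2) gives $n_k\ge\rho^{n_{k+1}}$. Hence $n_2\ge\mathrm{tow}(K-3)$, and so $\rho^{n_2}\ge\tau$. It follows that
$$\lambda_T=\mu^{\rho^{n_2}}\le\mu^\tau\qquad\text{and}\qquad\varepsilon\le\lambda_{T+1}\le\mu^{2\tau}.$$
For $T+2\le t\le\tau$ we get $g_t\le\varepsilon\rho^\tau\le\mu^\tau$. Therefore $m_t(a_3,\theta^*)\le\mu^\tau$ for all $t\le\tau$. The mass on $a_2$ never exceeds $\mu$, and no arm after $a_3$ is chosen. So $m_t(a_1,\theta^*)\ge1-2\mu$ for $t\le\tau$, which proves (iii). □

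## 7 Discussion

The delay does not come from near-indifference. Each choice on the path of play in $\theta^*$ beats every alternative by a factor $\gtrsim M$. The proof is unchanged if, player by player, each prior weight is multiplied by a number in $[1/2,2]$ and the discount factor is lowered. The smallest probability in the description of the economy is only exponentially small in $K$.

Nobody ever tries $a_4,\dots,a_K$ in $\theta^*$. Each of these arms nevertheless adds a level to the tower, through what some players think would have happened in other states. An outside observer sees ordinary convergence to $a_1$, with dissent falling doubly exponentially until period $T_2$.

The eventual success is due to social learning. By (1) and Lemma 1, an isolated player in $\theta^*$ stays forever on the first arm he tries, which is $a_1$ or $a_2$.

The results have limits. Theorem 2 asserts convergence to the best arm in $\theta^*$, not in every state, and its economy depends on $N$. Theorem 1 has complete learning and a single economy for all $N$, but a much smaller delay. Neither result gives a lower bound for economies that satisfy (H), have a common prior, or have full-support outcome distributions. We also prove no general upper bound, so the worst case could be slower than a tower.

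## 8 Conclusion

Observing the actions of others leads to conformity, but no elementary function of the size of the economy bounds the time this takes. Conformity removes dissenters much faster than imitation spreads what they find, and rational inference from silence can compound this gap once per arm. Any elementary rate of convergence for this model must therefore rest on assumptions beyond those of the conformity theorem.

## Appendix A: Proof of Theorem 1

Let $n=d+2$, and let $H>2/(1-\delta)$ be an integer. There is a safe arm with known loss $H^{2n+2}$. There are also arms $a_0,\dots,a_n$, each good or bad, and one trial reveals the type. A good $a_j$ has loss $H^j$ if $j\ge1$, and a good $a_0$ has loss $H^{n+1}$. We rank these arms by their losses when good. A bad $a_j$ has loss $H^{2n+4}+j$.

Half of the players have the list $a_0,a_2,\dots,a_n$, and half have the list $a_1,a_2,\dots,a_n$. A player's prior gives the $t$-th arm on his list the loss $H^{n+1+t}$; we call $t$ the *trial date* of that arm. He thinks that the arm missing from his list is bad with probability $1/2$.

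Say that a history *reveals* an arm if the player has found it good or has observed it after its trial date. We claim that a player chooses the best revealed arm if there is one, and otherwise follows his list and then takes the safe arm.

Suppose this holds before period $t$. Then revealed arms are good. Fix a risky arm $a$, and call a history *clean* if it reveals neither $a$ nor a better-ranked arm. The samples in a clean history contain only the safe arm, arms on their trial dates, and arms ranked below $a$. Only players with clean histories make these choices. By induction on the length of the history, changing $a$ from bad to good therefore does not raise the probability of any clean history. So the loss of $a$ at a clean history is at least its prior loss.

If some arm is revealed, every better-ranked arm than the best revealed one thus has loss at least $H^{n+2}$. If no arm is revealed, every arm has at least its prior loss, and the next arm on the list, which nobody has tried, has exactly its prior loss. In all cases the prescribed arm beats every other by a factor of at least $H$. Lemma 1 proves the claim.

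The best arm is the first good one among $a_1,\dots,a_n$. If there is none, it is $a_0$ when $a_0$ is good, and the safe arm otherwise. In the last case everybody takes the safe arm after period $n$. In the other cases a positive mass of players try the best arm on its trial date. After that, the mass not choosing it is raised to the power $\rho$ each period. So social learning is complete.

Finally, let only $a_0$ and $a_n$ be good. The mass still following a list is $1/2$ in period 2, and so it is $2^{-\rho^{n-2}}=2^{-\rho^d}$ in period $n$. These are the players who choose $a_n$ in period $n+1$, and the formula follows. □

## Appendix B: Proof of Proposition 1

Suppose that (E1)–(E7) hold before period $t$, so that Lemma 2 applies. We prove them for period $t$.

Call an arm *forced* if its loss is $\lesssim M^{-1}$ times the loss of every other arm. For large $c$, a forced arm is chosen, by Lemma 1. The constants below do not depend on $t$, $k$, or $K$. We repeatedly use two facts. First, a rule established for a history applies in every state in which that history occurs. Second, conditional on states in which nobody has yet tried an arm, the belief about that arm is the prior.

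**Step 1: (E1).** A player outside $G_t$ has found $a_1,\dots,a_{t-1}$ dead. Nothing he has seen depends on the later types. By (1), $a_{t+1}$ is forced if he is in $G_{t+1}$, and $a_t$ is forced otherwise.

A member of $G_t$ has found $a_1,\dots,a_{t-2}$ dead and has tried $a_t$ once. Only his sample in period $t-1$ can be informative, and only about whether $\theta_{t-1}=P$. That event moves $G_{t-1}$ from $a_{t-2}$ to $a_{t-1}$, which multiplies the mass on $a_{t-1}$ by at most $4/3$. So
$$\text{the likelihood of this sample under $\theta_{t-1}=P$ is}\ \lesssim\ \text{its common likelihood under the other types.}\tag{B.1}$$
If $t=2$, the sample is uninformative. If $t>2$, the other types have prior probability $\asymp1$. In both cases the loss of $a_{t-1}$ remains $\asymp Mq_t$.

The loss of $a_t$ is $q_t$ if he drew $y_P$. Otherwise it is $\gtrsim M^2q_t$, since after one letter he assigns probability $1/3$ to a lemon. Later arms have loss $\gtrsim q_{t+1}$. This proves (E1).

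**Step 2: Undisturbed holdouts.** Let $2\le j\le K-1$ and $j<t\le T_j$. We show that an undisturbed $j$-holdout chooses $a_j$ if $t<T_j$ and $a_{j+1}$ if $t=T_j$.

He knows that $\theta\in V_j\cup R_j$. Let $Z$ be the set of states in $R_j$ with $\theta_{j+1}\ne P$. His samples have the same likelihood in all states of $Z$, and their likelihood in any other state is $\lesssim$ this one. For period $j-1$ this is (B.1). In period $j$, play is the same throughout $R_j$, while in $V_j$ he can only have observed $a_j$, which has smaller mass there than in $R_j$. His later samples have probability one in $Z$, by (E2).

Given his own outcomes, $Z$ has prior probability $\asymp Mq_j/\Lambda$. So the loss of $a_{j-1}$ is $\gtrsim Mq_j$. Also, the posterior probability of $R_j\setminus Z$ is $\lesssim$ that of $Z$. Nobody has tried the arms after $a_{j+1}$ in $V_j\cup Z$, so their losses are $\gtrsim q_{j+2}$. It remains to compare $a_{j+1}$ with $a_j$, whose loss is $q_j$.

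Conditional on $V_j$, his belief about $\theta_{j+1}$ is the prior. Conditional on $R_j$, it is the prior with the weight of $P$ multiplied by a factor $f$. Here $f$ is the probability, given $\theta_{j+1}=P$, of observing only $a_j$ in periods $j+1,\dots,t-1$. We have
$$f\gtrsim M^{-7}\ \text{ if }t<T_j,\qquad f\lesssim M^{-11}\ \text{ if }t=T_j.$$
For $j=K-1$ this holds because $f=1$ at $t=K$ and $f=(4\mu)^N$ at $t=K+1$. For $j\le K-2$ it follows from Lemma 2(d), since his prior probability of $\theta_{j+2}\ne B$ is $\lesssim M^{-11}$.

If $t<T_j$, the loss of $a_{j+1}$ is thus $\gtrsim M^{-7}q_{j+1}=M^3q_j$, and $a_j$ is forced.

Let $t=T_j$. Since $t-1\ge K$, the mass on $a_j$ in $V_j$ in period $t-1$ is at most $\mu^{\rho^{K-j}}\le M^{-30(K-j+1)}$. Hence
$$\text{the posterior odds of $V_j$ to $Z$ are}\ \lesssim\frac{\Lambda}{Mq_j}\,M^{-30(K-j+1)}\le M^{-21}.\tag{B.2}$$
The same bound holds conditional on any values of $\theta_{j+1}\ne P$ and of the later types. The lemons contribute $\lesssim M^{-13}\cdot M^2q_{j+1}$ to the loss of $a_{j+1}$, and $B$ and $D$ contribute less. So this loss is $\lesssim M^{-11}q_{j+1}=M^{-1}q_j$, and $a_{j+1}$ is forced.

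The $(k+1)$-holdouts in (E2), and those in the first sentence of (E3), are undisturbed. Steps 1 and 2 therefore establish their behavior.

**Step 3: The rest of (E2), and (E4).** Consider a player who is required to choose $a_k$. Step 1 covers the members of $G_{k+1}$ in period $k+1$, and Step 2 covers the undisturbed $k$-holdouts. Every other such player knows that $\theta\in W_k$. This is clear if he has tried $a_1,\dots,a_k$, which leaves two cases.

- He is a member of $G_k$ who found $a_k$ plain and is not undisturbed. By Lemma 2(a), he has observed an arm other than $a_{k-1}$ and $a_k$ after period $k$. By (E2), this rules out $V_k$.
- He is a former $(k+1)$-holdout. He has observed $a_k$, which rules out $R_{k+1}$ by Lemma 2(a). (If this first happened in period $T_{k+1}$ or later, he knows that $\theta_{k+2}$ is lettered.)

So the loss of $a_k$ is $\lesssim M^2q_k$. Earlier arms are dead, and arms after $a_{k+2}$ have loss at least $M^9q_k$. It suffices to show that $a_{k+1}$ and $a_{k+2}$ have losses $\gtrsim M^3q_k$.

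Consider $a_{k+1}$. If he knows that it is plain, we are done. Otherwise he has observed only $a_k$ after period $k$, an event of probability one whenever $\theta_{k+1}\ne P$. There are three cases.

- If he is in $G_{k+1}$, the loss of $a_{k+1}$ is still $\gtrsim M^2q_{k+1}$, as in Step 1.
- If he is in $G_k$, he assigns probability $\gtrsim M^{-7}$ to $\theta_{k+1}=P$. This follows from Lemma 2(d), or from $t=k+1$ when $k=K-1$. So the loss is $\gtrsim M^3q_k$.
- Otherwise, the probability of $\theta_{k+1}=D$ is at least its prior probability, and the loss is $\gtrsim q_{k+1}$.

Consider $a_{k+2}$, for $k\le K-2$, and let $T=T_{k+1}$. Take a state in $W_k$ with $\theta_{k+2}=B$ in which his history is possible, and replace $B$ by a uniformly random lemon. We claim that the likelihood of the history falls by at most a constant factor.

If $t\le T$ or $\theta_{k+1}\ne P$, nobody has tried $a_{k+2}$ and the likelihood is unchanged. Otherwise we use that he is uninformed. He has drawn at most two outcomes from $a_{k+2}$, and no two different letters, which costs a factor of at most 4. His samples through period $T+1$ cost at most $2^N$, by Lemma 2(b). His later samples contain only $a_k$ and $a_{k+1}$. As $u_s\le\lambda_s$, they cost at most $\prod_s(1-\lambda_s)^{-N}\lesssim1$. This proves the claim.

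All players have prior odds of a lemon to $B$ of at least $M^{-13}$. So he assigns probability $\gtrsim M^{-13}$ to $\theta_{k+2}\ne B$, and the loss of $a_{k+2}$ is $\gtrsim M^{-13}q_{k+2}=M^7q_k$. Thus $a_k$ is forced.

In the remaining steps, $k\le K-2$ and $T=T_{k+1}\le t<T_k$.

**Step 4: (E3) for $t>T$.** The holdout knows that $\theta\in V_{k+1}\cup R_{k+1}$ and that $\theta_{k+2}$ is lettered. Within these states, his samples through period $T$ do not depend on $\theta_{k+2}$ or on later types. By (B.2) and $\lambda_T\le\mu$, they leave odds $\lesssim M^{-21}$ of $V_{k+1}$ to $R_{k+1}$.

Suppose $t=T+1$ and he drew a letter. The odds of a lemon are $M^{-13}/2$, so the loss of $a_{k+2}$ is $\lesssim M^{-1}q_{k+1}$. The loss of $a_k$ is $\gtrsim\Lambda$, and the arms after $a_{k+2}$ have their prior losses. So $a_{k+2}$ is forced.

In all other cases he has drawn $y_L$, or the same letter twice. His own outcomes then give odds of a lemon of at least $M^{-13}r/4\ge1$. As he is an uninformed holdout, he observed only $a_{k+1}$ and $a_{k+2}$ in periods $T$ and $T+1$, and only $a_{k+1}$ afterwards. By Lemma 2(b), the likelihood of these samples in any state he considers possible is $\lesssim$ their likelihood in $R_{k+1}$ with a lemon.

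He therefore assigns probability $\gtrsim1$ to the states in $R_{k+1}$ with a lemon. In these states $a_k$ is dead and nobody has tried the arms after $a_{k+2}$. So $a_{k+1}$ is forced.

**Step 5: (E5).** The player has tried $a_1,\dots,a_{k+1}$, so he knows that $\theta\in R_{k+1}$. His samples have the same likelihood $\ell$ in all states of $R_{k+1}$ where $a_{k+2}$ is a lemon. After period $k+1$ they contain only $a_{k+1}$, except possibly for $a_{k+2}$ in periods $T$ and $T+1$. By Lemma 2(b), their likelihood is $\lesssim\ell$ in any state of $R_{k+1}$ that satisfies
$$m_s(a_{k+2})\le2\mu\qquad\text{for all }s\in\{T,T+1\}\text{ with }s<t.\tag{B.3}$$

Condition (B.3) holds when $\theta_{k+2}=B$. The player is outside $G_{k+1}$, so conditional on a lettered type he assigns probability $\gtrsim M^{-11}$ to a lemon. The other types have loss at least $q_{k+2}$. Hence the loss of $a_{k+2}$ is $\gtrsim M^{-9}q_{k+2}=Mq_{k+1}$. If $k+2=K$, this shows that $a_{k+1}$ is forced.

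If $k+2<K$, then (B.3) holds throughout $R_{k+1}$. To see this, take a player outside the two small groups $G_{k+1}$ and $G_{k+2}$, in a period $s$ as in (B.3). If his history is possible under $B$, it is possible under a lemon, and he chooses $a_{k+1}$ by the induction hypothesis. If not, he avoids $a_{k+2}$ by Lemma 1.

So our player assigns unconditional probability $\gtrsim M^{-11}$ to a lemon, in which case nobody has tried the later arms. Their losses are $\gtrsim M^{-11}q_{k+3}=M^9q_{k+1}$, and $a_{k+1}$ is again forced.

**Step 6: (E6).** The player knows that $a_1,\dots,a_{k-1}$ are dead and that $a_{k+1}$ is plain. In $G_{k+1}$ he knows this from his own outcomes. Outside $G_{k+1}$ he knows it because he has observed $a_{k+2}$; see the proof of Lemma 2(c). The loss of $a_{k+2}$ is $M^{-1}q_k$, so by Lemma 1 he chooses $a_k$ or $a_{k+2}$.

Now let $\theta_k\in\{P,D\}$. It suffices to show that he assigns probability at most $1/2$ to $\theta_k=B$, for then the loss of $a_k$ is at least $q_k/2$. We may assume that his history is possible under $\theta_k=B$. Then $k\ge2$, he has never tried $a_k$, and he is in $G_{k+1}$.

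Suppose $\theta_k=P$. By (E1) and Lemma 2(b)–(c), each action he has observed is at most as frequent under $\theta_k=B$ as under $\theta_k=P$, except for $a_k$ after period $T+1$. So the likelihood ratio of $B$ to $P$ is at most $1/S_t\lesssim M^7$. His prior odds of $B$ to $P$ are $M^{-11}$, so his posterior odds are $\lesssim M^{-4}$.

Suppose $\theta_k=D$. By Lemma 2(a) he is a holdout. By (B.2), his odds of $\theta_k=B$ to $\theta_k=D$, given $\theta_{k+2}=B$, were $\lesssim M^{-21}$ at the start of period $T$. Since then he has observed only $a_{k+1}$ and $a_{k+2}$. By Lemma 2(b)–(c), both are at least as frequent under $\theta_k=D$ as under $\theta_k=B$. So the odds have not risen.

**Step 7: (E7).** Suppose a player chooses $a_{k+2}$. He has an arm with loss at most $q_{k+1}$, so by Lemma 1 he considers $\theta_{k+2}=B$ possible. Hence he has never tried $a_{k+2}$, and by (E3) he was not a holdout in period $T$. By (E1) and Lemma 2(a), he knows that the state is in $W_k\cup V_k$.

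His history is therefore possible in some state of $W_k\cup V_k$ with $\theta_{k+2}=B$. He is uninformed, because the history also occurs in the true state. By (E2) or (E4), already proved for period $t$, he chooses $a_k$. This contradiction proves (E7) and completes the induction. □
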